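# How badly can Kaplan–Meier weights fail? Sharp coverage floors for cause-of-failure prediction sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction sets for a competing-risks label can be calibrated on the complete cases, with or without censoring weights. We determine how low coverage can fall at a nominal level $p>1/2$ when censoring is conditionally independent and every subject stays uncensored to the horizon with probability at least $g$. Without weights the floor is $gp/(1-p+gp)$. With marginal Kaplan–Meier weights the large-sample floor is strictly lower, and equals $p^{1/g}$ whenever $p^{1/g}\ge gp$. With two or more causes both floors are sharp at the true class probabilities. At $p=0.9$ and $g=0.05$ they are $0.310$ and $0.122$. We then consider all procedures that, under covariate-free censoring, are asymptotically valid and no wider than the sets at the population threshold. Their best large-sample worst-case coverage is exactly $\max\{p^{1/g},gp\}$. At the true class probabilities, and with enough causes (four in the example), it is exactly the unweighted floor. One procedure attains both values, the first at every sample size.

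## 1 Introduction

A cause-of-failure prediction set lists the states that a subject may occupy at a fixed horizon, among $K$ causes and event-free status. Right censoring hides this label for part of the calibration sample. Yang and Zhao (2026) compare two responses. The unweighted procedure drops those subjects. The weighted procedure also reweights the rest by an estimated inverse probability of remaining uncensored. Under covariate-free censoring, marginal Kaplan–Meier weights remove the selection error. Under covariate-dependent censoring, their simulations show that both procedures can under-cover, even at the true class probabilities.

Their guarantee is the nominal level $p$ minus a penalty $\Delta_w$ that depends on the unknown censoring law. This leaves open how far coverage can fall under their assumptions, and whether another procedure keeps the benefit of weighting without the risk.

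We address both questions for $p>1/2$. We assume conditionally independent censoring and a known lower bound $g$ on the probability of staying uncensored, and we assume no smoothness in the covariates. Call a procedure *tight* if, under covariate-free censoring and for every score, it is asymptotically valid and its sets are asymptotically no larger than those at the population threshold. The weighted procedure is tight. There are three results, summarised in Table 1.

1. *Weighting makes the worst case strictly worse.* For $K\ge2$, Theorem 1 gives the exact large-sample floor of the marginal Kaplan–Meier procedure. It lies below the unweighted floor for every $p$ and $g$, and the true score does not raise it. In a three-group law at nominal $0.9$, weighting takes limiting coverage from $1$ to $0.25$ (Section 4.1).

2. *Every tight procedure pays this price.* By Theorem 2, no tight procedure has large-sample worst-case coverage above $\max\{p^{1/g},gp\}$, whatever censoring model it fits. For $K\ge2$, none remains uniformly valid when the class probabilities are true. With enough causes, true probabilities restore only the unweighted floor.

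3. *The bounds are attained.* Theorem 3 gives one tight procedure that covers at least $\max\{p^{1/g},gp\}$ at every sample size, and at least the unweighted floor minus $O(n^{-1/2})$ at the true score. Run at level $p^g$, it covers at least $p$ without a correct censoring model. No procedure achieves this with the set sizes of a lower level (Corollary 1).

**Table 1.** Exact large-sample worst-case coverage for $K\ge2$, evaluated at $p=0.9$. The constants are defined in (3).

| procedure | score | floor | $g=0.125$ | $g=0.05$ | $g=0.01$ |
|---|---|---|---|---|---|
| unweighted | arbitrary or true | $c_U$ | 0.529 | 0.310 | 0.083 |
| weighted | arbitrary or true | $c_W$ | 0.430 | 0.122 | 0.0045 |
| best tight | arbitrary | $c_*$ | 0.430 | 0.122 | 0.009 |
| best tight, $K\ge1/c_U$ | true | $c_U$ | 0.529 | 0.310 | 0.083 |

**Related work.** The coverage bounds of Lei and Candès (2021), Yi et al. (2025) and Yang and Zhao (2026) subtract a term for the error in the weights. Farina et al. (2026) and Mao (2026) obtain asymptotic validity when either the censoring model or an outcome model is correct. Their outcome model gives conditional probabilities at every follow-up time. Theorem 2(b) shows that probabilities at the horizon cannot replace it in a tight procedure. The unweighted floor is not new: it is a case of the robust conformal bounds of Jin et al. (2023) and Yin et al. (2024), which use pointwise bounds on a likelihood ratio. The power $p^{1/g}$ comes from the time ordering of censoring, which those bounds do not use.

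Peterson (1976) and Slud and Rubinstein (1983) bound a survival curve under dependent censoring, and Komiyama and Matsuda (2026) bound the integrated Brier score. For the event $\{T>t\}$ with $T$ continuous, the power bound of Lemma 1 follows by comparing hazards. Coverage requires it for arbitrary events. The same power law is known for Muckenhoupt $A_1$ weights on the line (Bojarski et al., 1992).

Our lower bounds use two known devices. One is the existence of an independent censoring model with a given observed law (Tsiatis, 1975). The other is the concealment of a latent variable in a continuous covariate (Robins and Ritov, 1997). The attaining procedure uses the redistribution algorithm of Efron (1967), an extra subject in the risk set as in Berliner and Hill (1988) and Coolen and Yan (2004), and the augmented estimator of Robins et al. (1994). Our contribution is the extremal laws and the matching inequalities.

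## 2 Problem and procedures

Fix a horizon $t^\star$, a level $p=1-\alpha\in(1/2,1)$ and a constant $g\in(0,1)$, the $g_{\min}$ of Yang and Zhao. A subject has Euclidean covariates $X$, an event time $T>0$, a cause $\varepsilon\in\{1,\dots,K\}$ and a censoring time $C\in(0,\infty]$. We observe $X$, $\min(T,C)$, whether $T\le C$, and $\varepsilon$ if so. Put
$$Y=\varepsilon\,\mathbf 1\{T\le t^\star\},\qquad m=\min(T,t^\star),\qquad \Delta=\mathbf 1\{C\ge m\},\qquad G(t\mid x)=\mathbb P(C\ge t\mid X=x).$$
A subject with $\Delta=1$ is *label-complete*.

Let $\pi(x)$ be a fixed probability vector on $\{0,\dots,K\}$. The score is $V=1-\pi_Y(X)$, with distribution function $F$. The set $S_q(x)=\{\ell:1-\pi_\ell(x)\le q\}$ has coverage $F(q)$.

A *procedure* is any rule, possibly randomised, that returns a set of labels from $\pi$, a training sample, a calibration sample and the test covariates. Both samples have size $n$. Write $\operatorname{cov}_n(P,\pi)$ for its marginal coverage under the law $P$.

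Let $\widehat G$ be the training-sample marginal Kaplan–Meier estimate of $\mathbb P(C\ge t)$, floored at $g$, and let $\widehat w_i=1/\widehat G(m_i)$. The *weighted* procedure uses the threshold $\inf\{q:\widehat F_W(q)\ge p\}$, where
$$\widehat F_W(q)=\frac{\sum_{i\le n}\Delta_i\widehat w_i\mathbf 1\{V_i\le q\}}{\sum_{i\le n}\Delta_i\widehat w_i+1/\widehat G(t^\star)}$$
and $\inf\emptyset=\infty$. The *unweighted* procedure replaces $\widehat G$ by $1$.

Our *guarded* procedure uses the larger of two thresholds. For the first, order the calibration subjects by $\min(C_i,m_i)$. At ties put label-complete subjects first, and then use the index. Append an extra subject, and give each of the $N=n+1$ subjects mass $1/N$. Passing through the order, split the mass of each subject with $\Delta_i=0$ equally among all later subjects. Call the final masses $\omega_i$, clip them to $\widetilde\omega_i=\min\{\omega_i,1/(Ng)\}$, and set
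$$\widehat F_1(q)=\sum_{i\le n}\widetilde\omega_i\mathbf 1\{V_i\le q\},\qquad \widehat q_1=\inf\{q:\widehat F_1(q)\ge p\}.\tag{1}$$
The clipped masses are not renormalised.

For the second threshold, define
$$\Psi(c)=\frac{c}{c+g(1-c)},\qquad \psi_q(x)=\Psi\Big(\sum_{\ell\in S_q(x)}\pi_\ell(x)\Big).$$
The map $\Psi$ multiplies odds by $1/g$. On $[0,1]$ it is concave with $\Psi'\ge g$. Set
$$\widehat F_2(q)=\frac1n\sum_{i\le n}\Big[\psi_q(X_i)+\Delta_i\widehat w_i\big(\mathbf 1\{V_i\le q\}-\psi_q(X_i)\big)\Big],\tag{2}$$
and $\widehat q_2=\inf\{q:\widehat F_2(q')\ge p\text{ for all }q'\ge q\}$. The output is $S_{\max(\widehat q_1,\widehat q_2)}(X)$.

**Assumption 1** (Independent censoring). $C$ and $(T,\varepsilon)$ are independent given $X$.

**Assumption 2** (Positivity). $G(t^\star\mid X)\ge g$ almost surely.

**Assumption 3** (Sampling). The training, calibration and test subjects are i.i.d., and $\pi$ does not depend on them.

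Assumption 3 holds throughout. Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2. Let $\mathcal P_0\subset\mathcal P$ contain those with $C$ independent of $(T,\varepsilon,X)$. Let $\mathcal P_\pi\subset\mathcal P$ contain those with $\pi_\ell(X)=\mathbb P(Y=\ell\mid X)$ for all $\ell$.

For $u\in(0,1)$ put $q_u=\inf\{q:F(q)>u\}$. A procedure is *$u$-bounded* if, for every $\pi$ and every $P\in\mathcal P_0$, the limit superior of its expected set size is at most $\mathbb E|S_{q_u}(X)|$. It is *tight* if it is $p$-bounded and $\liminf_n\operatorname{cov}_n(P,\pi)\ge p$ for all such $\pi$ and $P$. No rate or uniformity is required.

## 3 Coverage floors and their limits

Under covariate-dependent censoring, the marginal Kaplan–Meier estimate converges to the product integral
$$\bar G(t)=\prod_{s<t}\big(1-\bar\Lambda(\mathrm ds)\big),\qquad \bar\Lambda(\mathrm ds)=\frac{\mathbb P(C\in\mathrm ds,\ m>s)}{\mathbb P(C\ge s,\ m>s)}.$$
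Put $\bar w=1/\max\{\bar G(m),g\}$ and $\nu(A)=\mathbb E[\Delta\bar w\mathbf 1_A]$. Then $\nu(A)$ is the limiting mass that the weights give to an event $A$ (Lemma 3).

**Lemma 1** (Power inequality). *Let $P\in\mathcal P$, and let $A$ be an event determined by $(X,Y)$ with probability $c$. Then*
$$\nu(A)\le a(c):=\min\{c^g,\,c/g\},\qquad \nu(A^{\mathsf c})\ge b(c):=\int_c^1\min\{gs^{g-1},1\}\,\mathrm ds.$$

*Proof.* In Appendix B.

With $D=g-(1-g)g^{1/(1-g)}$, define
$$c_U=\frac{gp}{\alpha+gp},\qquad c_*=\max\{p^{1/g},gp\},\qquad c_W=\begin{cases}p^{1/g},&p^{1/g}\ge gp,\\[2pt] \dfrac{Dp}{\alpha+gp},&p^{1/g}<gp.\end{cases}\tag{3}$$

**Theorem 1** (Floors of the two procedures). *We have $c_W\le c_*<c_U$, with $c_W=c_*$ exactly when $p^{1/g}\ge gp$. For every $\pi$ and every $P\in\mathcal P$:*

*(a) the unweighted procedure has $\operatorname{cov}_n(P,\pi)\ge c_U$ for all $n$;*

*(b) the weighted procedure has $\liminf_n\operatorname{cov}_n(P,\pi)\ge c_W$.*

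*If $K\ge2$, both floors are sharp at the true score. For each $c\in(c_W,1)$ there are $\pi$ and $P\in\mathcal P_\pi$, with finitely many covariate values, under which weighted coverage tends to $c$. The same holds for unweighted coverage and each $c\in(c_U,1)$.*

*Proof.* In Appendix B.

The next theorem applies to every tight procedure, including those whose sets are not of the form $S_q$.

**Theorem 2** (Limits for tight procedures). *Every tight procedure satisfies*

*(a) for $K\ge1$,*
$$\limsup_{n\to\infty}\ \inf_\pi\ \inf_{P\in\mathcal P}\operatorname{cov}_n(P,\pi)\le c_*;$$

*(b) for $K\ge2$,*
$$\limsup_{n\to\infty}\ \inf_\pi\ \inf_{P\in\mathcal P_\pi}\operatorname{cov}_n(P,\pi)\le\max\{c_U,1/K\}<p.$$

*Proof.* In Appendix B.

**Theorem 3** (Attainment). *The weighted and guarded procedures are tight. For every $n$ and $\pi$, the guarded procedure satisfies*
$$\operatorname{cov}_n(P,\pi)\ge c_*\quad\text{for }P\in\mathcal P,\qquad\quad \operatorname{cov}_n(P,\pi)\ge c_U-\frac{2}{g^2\sqrt n}\quad\text{for }P\in\mathcal P_\pi.$$

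*Proof.* In Appendix B.

Thus Theorem 2(a) is exact for all $K$, and Theorem 2(b) is exact when $K\ge1/c_U$. We can also say how wide the sets must be to cover at the nominal level on all of $\mathcal P$.

**Corollary 1** (The level needed for validity). *The guarded procedure run at level $p^g$ is $p^g$-bounded, and it covers at least $p$ for every $n$, every $\pi$ and every $P\in\mathcal P$. Any procedure that is $u$-bounded for some $u<p^g$ has*
$$\limsup_{n\to\infty}\ \inf_\pi\ \inf_{P\in\mathcal P}\operatorname{cov}_n(P,\pi)<p.$$

*Proof.* In Appendix B.

## 4 Extremal designs

Each design has a finite type $Z$, and censoring is independent of the outcome given $Z$. A parameter $\gamma\in[g,1)$ is the smallest probability of escaping censoring. Unless stated otherwise, $C=\infty$.

### 4.1 A staircase

Fix $c\in(0,1)$, an integer $L\ge1$ and times $0<t_1<\dots<t_{2L}<t^\star$. Put $\eta=c^{1/L}$, and let the cause be uniform and independent of everything else.

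- Type $0$ has mass $c$ and $T=2t^\star$.
- Type $j\in\{1,\dots,L\}$ has mass $\eta^{j-1}(1-\eta)$ and $T=t_{2j}$. It has $C=t_{2j-1}$ with probability $1-\gamma$.

The mass at risk at $t_{2j-1}$ is $\eta^{j-1}$, so the censoring hazard there is $(1-\gamma)(1-\eta)$. With $d=\gamma+(1-\gamma)\eta$,
$$\bar G(t_{2j})=d^j,\qquad \bar G(t^\star)=d^L,\qquad d\ge\eta^{1-\gamma},\qquad \lim_{L\to\infty}(d/\eta^{1-\gamma})^L=1.\tag{4}$$
The inequality is the weighted arithmetic–geometric mean inequality. The limit holds because $\log d=(1-\gamma)\log\eta+O(L^{-2})$.

At each step the estimator passes the mass of subjects who were about to fail to everyone still at risk. The share gained by type $0$ compounds over the steps.

**Three groups.** Take $K=2$, $X=Z$, the true score, $p=0.9$, $\gamma=g=0.05$, $L=2$ and $c=1/4$. The score is $0$ on type $0$ and $1/2$ elsewhere.

Type $0$ makes up $0.25/0.2875=0.870$ of the complete cases. The unweighted threshold therefore tends to $1/2$, and coverage tends to $1$.

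With weights, $d=0.525$ and type $0$ receives $0.25/0.525^2=0.907$ of a total mass of one. The threshold tends to $0$, and coverage tends to $0.25$. The floor at $g$ is inactive, since $\bar G(t^\star)=0.276$. The bound $p-\Delta_w$ of Yang and Zhao tends to $0.243$, so almost all of their penalty is incurred.

### 4.2 The same label law in every type

In the staircase, the true score separates type $0$ from the others, and a procedure could exploit that. Theorem 2(b) needs types that the true score does not distinguish.

Let $K\ge2$, $L\ge2$, $c,\eta\in(0,1)$ and $0<t_0<\dots<t_{3L+1}<t^\star$. In every type, cause 1 has probability $c$ and each other cause has probability $(1-c)/(K-1)$.

- Type $0$ has mass proportional to $\eta^L/c$. It fails at $t_{3L+1}$ if its cause is 1, and at $t_0$ otherwise.
- Type $j\in\{1,\dots,L\}$ has mass proportional to $\eta^{j-1}(1-\eta)$. It fails at $t_{3j-2}$ if its cause is 1, and at $t_{3j}$ otherwise. It has $C=t_{3j-1}$ with probability $1-\gamma$.

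The mass at risk at $t_{3j-2}$ is proportional to $\eta^{j-1}$. Each censoring time therefore multiplies $\bar G$ by
$$d=1-\frac{(1-\eta)(1-c)(1-\gamma)}{1-(1-\eta)c}.$$
This is continuous in $\eta$, with value $\gamma$ at $\eta=0$ and value $1$ at $\eta=1$. Choose $\eta$ so that $d=\gamma^{1/L}$. Then $\bar G(t^\star)=\gamma\ge g$.

The measure $\nu$ multiplies population mass by $G(m\mid Z)/\bar G(m)$. In type $0$ this factor is $1/\gamma$ for cause 1 and $1$ for the other causes. In type $j$ it is $d^{1-j}$ for cause 1 and $\gamma d^{-j}$ for the others. The ratio of the two factors is $1/\gamma$ or $d/\gamma$, so
$$\gamma^{1/L}\frac{c}{\gamma(1-c)}\ \le\ \frac{\nu(Y=1)}{\nu(Y\ne1)}\ \le\ \frac{c}{\gamma(1-c)}.\tag{5}$$

## 5 Discussion and limitations

Correcting the complete-case error under covariate-free censoring lowers the best available floor under covariate-dependent censoring from $c_U$ to $c_*$. When $p^{1/g}\ge gp$, as at the values $p=0.9$ and $g=0.05$ used by Yang and Zhao, their weighted procedure already has large-sample floor $c_*$. It can be improved at smaller $g$, by not renormalising after the clip, and at the true score, by adding the threshold from (2).

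These are worst cases. The staircase censors different types at different times, and some such feature is needed to fall below $c_U$. Suppose the censoring hazard is $\theta(x)\lambda(t)$, with $0\le\theta\le1$ and $\int_0^{t^\star}\lambda\le\log(1/g)$. Then $\bar G$ has hazard $\bar\theta(t)\lambda(t)$ with $0\le\bar\theta\le1$, and $\log(G/\bar G)$ lies between $-\int_0^{t^\star}(1-\bar\theta)\lambda$ and $\int_0^{t^\star}\bar\theta\lambda$. The weights distort odds by at most $1/g$, so the weighted procedure keeps the large-sample floor $c_U$.

The laws in Theorem 1 are fixed. Those in Theorem 2 become rougher in the covariate as $n$ grows, so that theorem does not rule out learning the censoring mechanism of a fixed or smooth law. It also relies on $C$ being unobserved after an event.

The true-score value remains open for $K=1$ and for $K<1/c_U$. Two causes suffice when $g\ge\alpha/p$. At $p=0.9$, $g=0.05$ and $K=2$, we show only that it lies between $0.310$ and $0.5$.

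## Reproducibility statement

No data or simulations are used. Every number is an evaluation of a formula in the text.

## Appendix A Redistribution, limiting weights and hidden types

The first lemma is deterministic.

**Lemma 2** (Redistribution). *Let $B\subset\{1,\dots,n\}$ and $R=N-|B|$. List $B$ in increasing order of the latent times $m_i$, breaking ties by index. Let $\delta_N,\delta_{N-1},\dots,\delta_{R+1}$ be the indicators $\Delta_i$ in that order. For $R\le k\le N$, let $z_k$ be one minus the total $\omega$-mass of the first $N-k$ members of $B$. Then*
$$z_k\le\prod_{j=k+1}^N\Big(1-\frac{\delta_j}{j}\Big),\qquad \sum_{i\le n,\ i\notin B}\omega_i\le\Big(1-\frac1R\Big)z_R.$$

*Proof.* During redistribution, the subjects not yet passed hold equal masses, and this common mass never decreases.

We have $z_N=1$. Let $i$ be the member of $B$ with indicator $\delta_k$. If $\delta_k=0$, then $z_{k-1}=z_k$. If $\delta_k=1$, every earlier member $i'$ of $B$ precedes $i$ in the observed order. Indeed, either $C_{i'}<m_{i'}\le m_i$, or both subjects are label-complete and the two orders agree.

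When $i$ is reached, those $N-k$ members therefore hold their final masses. Each of the other $k$ subjects holds at most $\omega_i$. Hence $z_k\le k\omega_i$, and $z_{k-1}=z_k-\omega_i\le(1-1/k)z_k$. This proves the first bound.

At the end, the mass $z_R$ is held by the $R$ subjects outside $B$. The extra subject has the largest mass among them, which proves the second bound. ∎

**Thinning.** Suppose $B$ is determined by the latent tuples $(X,T,\varepsilon)$ of the calibration and test subjects. Given those tuples, the $\delta_j$ are independent with success probabilities at least $g$. Using extra randomness, we can therefore construct i.i.d. Bernoulli$(g)$ variables $\xi_2,\dots,\xi_N$, independent of the tuples, with $\xi_j\le\delta_j$ for $j>R$. For $1\le k\le N$ put $Q_k=\prod_{j=k+1}^N(1-\xi_j/j)$. Lemma 2 gives
$$z_k\le Q_k\qquad(R\le k\le N).\tag{6}$$

**Lemma 3** (Limiting weights). *Let $P\in\mathcal P$. Then $n^{-1}\sum_i\Delta_i|\widehat w_i-\bar w_i|$ and $n^{-1}\sum_i\Delta_i|N\widetilde\omega_i-\bar w_i|$ tend to zero in probability. Consequently, in probability,*
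$$\widehat F_1(q)\to\nu(V\le q),\qquad \widehat F_W(q)\to\frac{\nu(V\le q)}{\nu(V\le q)+\nu(V>q)},$$
*and likewise for left limits. If $P\in\mathcal P_0$, then $\bar w=1/G(m)$ almost surely, and $\nu$ agrees with $P$ on events determined by $(X,Y)$.*

*Proof.* Given $\epsilon\in(0,1)$, choose $t\le t^\star$ with $\mathbb P(m>t)\le\epsilon\le\mathbb P(m\ge t)$. On $[0,t)$ the denominator of $\bar\Lambda$ is at least $g\epsilon$. By the Glivenko–Cantelli theorem and integration by parts, the empirical version of $\bar\Lambda$ converges uniformly there, with or without one extra subject at risk.

Product integration is continuous in the supremum norm on functions of uniformly bounded variation (Gill and Johansen, 1990). Both Kaplan–Meier estimates therefore converge to $\bar G$ uniformly on $[0,t]$. For a label-complete subject, $N\omega_i$ is the reciprocal of the estimate with the extra subject, evaluated at $m_i$.

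All clipped weights lie in $[1,1/g]$, so subjects with $m_i>t$ contribute at most $\epsilon/g+o_P(1)$ to either average. This proves the first claim, and the limits follow from the law of large numbers.

On $\mathcal P_0$, the factor $\mathbb P(m>s)$ cancels in $\bar\Lambda$. Thus $\bar G(m)=G(m)\ge g$ and $\mathbb E[\Delta\bar w\mid X,T,\varepsilon]=1$. ∎

**Lemma 4** (Hidden types). *Take either design of Section 4 with $\bar G(t^\star)\ge g$. Let $\pi$ be constant in $x$, with a unique largest entry at $\ell_0$. Put $c=\mathbb P(Y=\ell_0)$ and $v=\nu(Y=\ell_0)$. There is a family $\mathcal H\subset\mathcal P$ with the following properties.*

*(i) If $v>p$, every tight procedure has $\limsup_n\inf_{P\in\mathcal H}\operatorname{cov}_n(P,\pi)\le c+(v-p)/(2v-1)$.*

*(ii) If $v>u$, every $u$-bounded procedure has $\limsup_n\inf_{P\in\mathcal H}\operatorname{cov}_n(P,\pi)\le\max\{c,1-c\}$.*

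*(iii) If $Y$ has law $\pi$ in every type, then $\mathcal H\subset\mathcal P_\pi$.*

*Proof.* Let $X$ be uniform on $[0,1]$. Let $P^*$ draw $(T,\varepsilon,C)$ from the design, independently of $X$. This law need not satisfy Assumption 1.

*Hiding the type.* Split $[0,1]$ into $J$ equal cells and assign a type to each. Given $X$, draw $(T,\varepsilon,C)$ from the type of its cell. Let $\mathcal H$ contain these laws, over all $J$ and all assignments. Then $\mathcal H\subset\mathcal P$, and (iii) holds.

Now assign the types at random, i.i.d. from the law of $Z$. When the $2n+1$ subjects occupy distinct cells, their types are i.i.d. given their covariates. The average coverage over assignments is therefore within $\binom{2n+1}{2}/J$ of the coverage under $P^*$. Letting $J\to\infty$ gives
$$\inf_{P\in\mathcal H}\operatorname{cov}_n(P,\pi)\le\operatorname{cov}_n(P^*,\pi).\tag{7}$$

*A covariate-free law with the same observations.* The design has finitely many event and censoring times, and they are distinct. Under $P^0$, let $X$, $C$ and $(T,\varepsilon)$ be independent. Give $C$ the observed censoring hazards of $P^*$, and give $(T,\varepsilon)$ its observed cause-specific hazards.

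These hazards determine the law of an observed record, so that law is the same under $P^0$ and $P^*$. The censoring survival of $P^0$ is $\bar G$, so $P^0\in\mathcal P_0$. Since $\nu(Y=\ell_0)$ depends only on the observed law, Lemma 3 gives $P^0(Y=\ell_0)=v$.

*Comparing coverages.* Let $h_n$ be the probability that the returned set contains $\ell_0$, and let $e_n$ be the expected number of other labels in it. Both are the same under $P^0$ and $P^*$. Under either law the test label is independent of the returned set, so
$$\operatorname{cov}_n(P^*,\pi)\le ch_n+(1-c)e_n,\qquad \operatorname{cov}_n(P^0,\pi)\le vh_n+(1-v)e_n.$$

If $v>u$, then $S_{q_u}=\{\ell_0\}$ under $P^0$. A $u$-bounded procedure therefore has $h_n+e_n\le1+o(1)$. With (7), this gives (ii).

For a tight procedure with $v>p$, we also obtain $p\le v-(2v-1)e_n+o(1)$. Since $\operatorname{cov}_n(P^*,\pi)\le c+e_n$, this gives (i). ∎

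## Appendix B Deferred proofs

For $c\in(0,1)$ write $r_c=\inf\{q:F(q)\ge c\}$, so that $F(r_c-)\le c\le F(r_c)$. For each curve $\widehat F$ of Section 2 and its threshold $\widehat q$,
$$\widehat F(r_c-)<p\quad\Longrightarrow\quad\widehat q\ge r_c\quad\Longrightarrow\quad F(\widehat q)\ge c.\tag{8}$$

**Proof of Lemma 1.** Since $\bar w\le1/g$, we have $\nu(A)\le c/g$.

Let $B$ contain the calibration subjects whose latent $(X,Y)$ lies outside $A$. Then $R/N\to c$. By Lemma 3, the total $\widetilde\omega$-masses of the calibration subjects outside and inside $B$ tend to $\nu(A)$ and $\nu(A^{\mathsf c})$.

For fixed $s\in(0,1]$ and $k=\lceil sN\rceil$, the sum $\log Q_k=\sum_{j>k}\xi_j\log(1-1/j)$ has mean $g\log(k/N)$ and variance $O(1/N)$. Since $Q_k$ is monotone in $k$ and $s^g$ is continuous,
$$\max_k|Q_k-(k/N)^g|\to0\quad\text{in probability}.$$
By Lemma 2 and (6), the mass outside $B$ is at most $Q_R$. Hence $\nu(A)\le c^g$.

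The masses of the label-complete members of $B$ are non-decreasing along its list. So there is a $k\in[R,N]$ such that the clip affects none of the first $N-k$ members and every later label-complete member. By (6),
$$\sum_{i\in B}\widetilde\omega_i\ \ge\ 1-Q_k+\frac1{Ng}\sum_{j=R+1}^k\xi_j\ =\ 1-\Big(\frac kN\Big)^g+\frac{k-R}{N}+o_P(1),$$
where the error is uniform in $k$. The main term is $\int_{k/N}^1gs^{g-1}\mathrm ds+\int_{R/N}^{k/N}\mathrm ds$, which is at least $b(R/N)$. Hence $\nu(A^{\mathsf c})\ge b(c)$. ∎

**Proof of Theorem 1.**

*The constants.* Put $s_0=g^{1/(1-g)}$ and $\Phi=a/(a+b)$. Direct evaluation gives
$$\Phi(c)=c^g\quad(c\ge s_0),\qquad \Phi(c)=\frac{c}{D+(1-g)c}\quad(c<s_0).$$
This function is continuous and strictly increasing. The condition $p^{1/g}\ge gp$ is equivalent to $p\ge\Phi(s_0)=s_0/g$. It follows that $c_W=\Phi^{-1}(p)$, and clearly $c_U=\Psi^{-1}(p)$.

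If $p<s_0/g$, then $D<g(\alpha+gp)$, so $c_W<gp=c_*$. Otherwise $c_W=p^{1/g}=c_*$. For $c\in(0,1)$, the inequality $g+(1-g)c>c^{1-g}$ gives $\Psi(c)<c^g$. Hence $p^{1/g}<c_U$. Also $gp<c_U$, because $\alpha+gp<1$.

*The unweighted floor.* Let $F_{\rm cc}$ be the distribution function of $V$ given $\Delta=1$. Selection probabilities lie in $[g,1]$, so $F_{\rm cc}\le\Psi\circ F$. Given their number, the complete cases are i.i.d., and split conformal validity gives $\mathbb E F_{\rm cc}(\widehat q)\ge p$. By Jensen's inequality, $\Psi(\mathbb EF(\widehat q))\ge p$. This proves (a).

*The weighted floor.* Let $0<c<c_W$. By Lemmas 1 and 3, $\widehat F_W(r_c-)$ converges to a limit that is at most $\Phi(c)<p$. By (8), the limit inferior of coverage is at least $c$. This proves (b).

*Sharpness.* Use the staircase with $\gamma=g$, $X=Z$ and the true score. Then $V=0$ on type $0$, and $V=1-1/K>0$ elsewhere. By (4), as $L\to\infty$,
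$$\nu(V=0)=\frac{c}{\max\{d^L,g\}}\to a(c),$$
$$\nu(V>0)=\sum_{j=1}^L\frac{g(\eta^{j-1}-\eta^j)}{\max\{d^j,g\}}\to\int_c^1\frac{g\,\mathrm ds}{\max\{s^{1-g},g\}}=b(c).$$
If $c>c_W$ and $L$ is large and fixed, $\widehat F_W(0)$ therefore has a limit above $p$. The threshold is $0$ with probability tending to one, and coverage tends to $F(0)=c$.

For the unweighted procedure, $F_{\rm cc}(0)=\Psi(c)$. This exceeds $p$ when $c>c_U$, and the same conclusion follows. ∎

**Proof of Theorem 2.**

*(a)* Fix $v'\in(p,1)$. Put $c=\max\{(v')^{1/g},gv'\}$ and $\gamma=\log v'/\log c$. Then $\gamma\in[g,1)$ and $c^\gamma=v'$. By (4), the staircase has
$$\bar G(t^\star)\ge c^{1-\gamma}=c/v'\ge g,\qquad \nu(Y=0)=c/d^L\to v'\quad\text{as }L\to\infty.$$
Apply Lemma 4(i) with $\ell_0=0$ and $\pi_0=1$. Letting $L\to\infty$ gives the bound $c+(v'-p)/(2v'-1)$. As $v'\downarrow p$, this tends to $c_*$.

*(b)* Fix $c$ with $\max\{c_U,1/K\}<c<p$. Then $\gamma_0=c\alpha/\{p(1-c)\}$ lies in $(g,1)$. For $\gamma\in(g,\gamma_0)$, take the design of Section 4.2 and let $\pi$ be its label law. Since $c>1/K$, the unique largest entry of $\pi$ is at $\ell_0=1$.

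Here $\nu$ has total mass one, since it gives the label law of $P^0$ in the proof of Lemma 4. By (5), as $L\to\infty$,
$$v\to\frac{c}{c+\gamma(1-c)}.$$
This limit exceeds $p$, and it tends to $p$ as $\gamma\uparrow\gamma_0$. Lemma 4(i) and (iii) therefore give the bound $c$. Let $c$ decrease to $\max\{c_U,1/K\}$. ∎

**Proof of Theorem 3.**

*The floor at every sample size.* It suffices to treat $\widehat q_1$. Let $V$ be the test score and put $B=\{i\le n:V_i\ge V\}$, using latent scores. Then $R=1+\#\{i\le n:V_i<V\}$. Exchangeability gives $\mathbb P(R\le k)\ge k/N$ for $k=1,\dots,N$.

If $V>\widehat q_1$, then $\sum_{i\le n,\,i\notin B}\widetilde\omega_i\ge p$. The clip, Lemma 2 and (6) then imply both
$$\frac{R-1}{Ng}\ge p\qquad\text{and}\qquad\Big(1-\frac1R\Big)Q_R\ge p.\tag{9}$$
The first inequality fails when $R\le\lceil Ngp\rceil$. Coverage is therefore at least $gp$.

For the second, note that $(1-1/k)Q_k$ is non-decreasing in $k$ and vanishes at $k=1$. Let
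$$\sigma=\max\{k\le N:(1-1/k)Q_k<p\}.$$
The second inequality in (9) fails when $R\le\sigma$. Since $\sigma$ is independent of $R$, coverage is at least $\mathbb E\sigma/N$.

We have $Q_\sigma\ge p$. This is clear if $\sigma=N$, and otherwise $Q_\sigma\ge\{1-1/(\sigma+1)\}Q_{\sigma+1}\ge p$.

Reveal $\xi_N,\xi_{N-1},\dots,\xi_2$ in turn, so that $Q_k$ is known at step $k$. Then $\sigma$ is a stopping time as $k$ decreases. For $k\ge2$,
$$\mathbb E\,\frac1{1-\xi_k/k}=1+\frac g{k-1}\ge\Big(\frac k{k-1}\Big)^g.$$
Hence $M_k=(k/N)^g/Q_k$ is a submartingale as $k$ decreases, with $M_N=1$. Optional stopping and Jensen's inequality give
$$1\le\mathbb EM_\sigma\le\frac{\mathbb E[(\sigma/N)^g]}{p}\le\frac{(\mathbb E\sigma/N)^g}{p}.$$
Coverage is therefore at least $p^{1/g}$.

*The floor at the true score.* It suffices to treat $\widehat q_2$. Condition on the training sample, and put $\rho_x(t)=G(t\mid x)/\widehat G(t)$. On $[0,t^\star]$, numerator and denominator are both non-increasing with values in $[g,1]$. For $s\le t\le t^\star$ it follows that
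$$\frac{\rho_x(s)}{\rho_x(t)}=\frac{G(s\mid x)}{G(t\mid x)}\cdot\frac{\widehat G(t)}{\widehat G(s)}\in[g,1/g].$$
So $g\rho_x^+\le\rho_x\le\rho_x^+$, where $\rho_x^+=\sup_{t\le t^\star}\rho_x(t)$.

Let $f(x)=\mathbb P(V\le q\mid X=x)$. On $\mathcal P_\pi$ we have $\psi_q=\Psi(f)$. By Assumption 1,
$$\mathbb E\big[\Delta\widehat w\,(\mathbf 1\{V\le q\}-\psi_q)\mid X\big]=\mathbb E\big[\rho_X(m)(\mathbf 1\{V\le q\}-\psi_q)\mid X\big]\le\rho_X^+\big[\{1-\Psi(f)\}f-g\Psi(f)(1-f)\big]=0.$$
By concavity, $\mathbb E\widehat F_2(q)\le\Psi(F(q))$. Bounded convergence gives $\mathbb E\widehat F_2(r_c-)\le\Psi(c)$.

The summands in (2) lie in $[1-1/g,1/g]$, and $p-\Psi(c)\ge g(c_U-c)$ for $c<c_U$. Hoeffding's inequality and (8) yield
$$\mathbb P\big(F(\widehat q_2)<c\big)\le\exp\{-ng^4(c_U-c)^2/2\}.$$
Integrating over $c\in(0,c_U)$ gives $\mathbb EF(\widehat q_2)\ge c_U-2/(g^2\sqrt n)$.

*Tightness.* Let $P\in\mathcal P_0$. By Lemma 3, $\widehat F_W$ and $\widehat F_1$ converge pointwise to $F$, and their left limits converge to those of $F$. Applying (8) for each $c<p$ shows that both procedures have $\liminf_n\operatorname{cov}_n\ge p$.

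By Lemma 3 again, replacing $\widehat w_i$ by $1/G(m_i)$ changes $\widehat F_2$ by $o_P(1)$ uniformly in $q$. The resulting curve has mean $F$. It is a signed sum of three averages of i.i.d. bounded, non-decreasing, right-continuous functions of $q$. The Glivenko–Cantelli argument applies to each average, so $\sup_q|\widehat F_2(q)-F(q)|\to0$ in probability.

For $\epsilon>0$ we have $F(q_p+\epsilon)>p$. The weighted threshold, $\widehat q_1$ and $\widehat q_2$ are therefore all at most $q_p+\epsilon$ with probability tending to one. Finally, $\mathbb E|S_{q_p+\epsilon}(X)|$ decreases to $\mathbb E|S_{q_p}(X)|$ as $\epsilon\downarrow0$. Both procedures are $p$-bounded. ∎

**Proof of Corollary 1.** The first statement is Theorem 3 at level $p^g$.

For the second, choose $c\in(1/2,p)$ with $c^g>u$, and take the staircase with $\gamma=g$. By (4),
$$\bar G(t^\star)\ge c^{1-g}\ge2^{g-1}\ge1-(1-g)\log2\ge g.$$
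Also $\nu(Y=0)=c/d^L>u$ for large $L$. Lemma 4(ii), with $\ell_0=0$ and $\pi_0=1$, bounds the limiting worst-case coverage by $c<p$. ∎
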